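# The optimal convergence rate of a modified proximal point algorithm with controlled errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang showed that a resolvent step followed by a relaxed projection onto a half-space converges weakly under all errors tending to zero. We determine how fast this iteration can be when the errors are chosen on purpose. Fix proximal parameters $\lambda_k>0$, relaxation parameters in $[c,1]$ with $c>0$, and nonincreasing error tolerances $\varepsilon_k$. Among deterministic rules for choosing the errors, the optimal worst-case value of the smallest residual in $N$ iterations has order
$$R^2\Big/\Big(R\big(\textstyle\sum_{k<N}\lambda_k^2\big)^{1/2}+\sum_{k<N}\lambda_k\min\{\varepsilon_k,R\}\Big),$$
where $R$ bounds the initial distance to the solution set. The constants depend only on $c$. The lower bound holds in Hilbert spaces of dimension at least $2N+1$, and the upper bound is attained by an explicit rule that uses neither $R$ nor $N$.

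*Keywords:* Proximal point algorithm with errors; Maximal monotone operator; Half-space projection; Lower bound; Acceleration

## 1. Introduction and preliminaries

Let $M$ be a maximal monotone operator on a real Hilbert space $\mathcal H$, and suppose that $S=M^{-1}(0)$ is nonempty. We are concerned with the inclusion
$$0\in M(x).\tag{1.1}$$
For a prescribed sequence of positive numbers $\{\lambda_k\}$, write $J_k=(I+\lambda_kM)^{-1}$. Throughout, $x^0$ is the initial point and $R>0$ satisfies $\operatorname{dist}(x^0,S)\le R$.

In 1976, Rockafellar [13] proved weak convergence of the proximal point algorithm under summable errors, for $\inf\lambda_k>0$. In 1999, Solodov and Svaiter [15] added a projection onto a separating half-space, which allows a fixed relative error. In 2012, Zhang [16] studied a family of such methods. With his parameter $\rho_k$ equal to zero, the iteration is
$$y^k=J_k(x^k+e^k),\qquad x^{k+1}=(1-\beta_k)x^k+\beta_kP_{K_k}(x^k),\tag{1.2}$$
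where $P_{K_k}$ is the projection onto
$$K_k=\{z\in\mathcal H:\langle x^k+e^k-y^k,\,z-y^k\rangle\le0\}.$$
His Theorem 2.3 states that $\{x^k\}$ converges weakly to a solution whenever $\inf\lambda_k>0$, $\beta_k\in[c,1]$ for some $c>0$, and $\|e^k\|\to0$. No summability is required, and no rate is given.

Each iteration of (1.2) produces a vector $u^k=(x^k+e^k-y^k)/\lambda_k\in M(y^k)$. We measure progress by the residual
$$r_N=\min_{0\le k<N}\|u^k\|.$$
For the exact proximal point algorithm, the estimate $r_N\le R/(\sum_{k<N}\lambda_k^2)^{1/2}$ goes back to Brézis and Lions [3]. Gu and Yang [5] found the exact worst case for constant $\lambda_k$, which has order $N^{-1/2}$. Upper bounds of this order also hold for hybrid extragradient methods [10] and their inertial versions [1].

In 2021, Kim [8] and Lieder [9] obtained the order $N^{-1}$, with a constant that Park and Ryu [12] proved optimal. Their methods are forms of Halpern's iteration [6] and contain no half-space step. Sadeghi, Banert and Giselsson [14] used deviations as design variables in a forward–backward scheme and obtained rates between $N^{-1/2}$ and $N^{-1}$.

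Since Zhang's theorem permits any errors tending to zero, they too can be used as design variables. We ask how much can be gained when $\|e^k\|\le\varepsilon_k$ and every resolvent evaluation must be followed by the projection in (1.2). From now on $\varepsilon_0\ge\varepsilon_1\ge\dots\ge0$, and
$$\delta_k=\min\{\varepsilon_k/R,1\},\qquad D_N=\Big(\sum_{k<N}\lambda_k^2\Big)^{1/2}+\sum_{k<N}\lambda_k\delta_k.\tag{1.3}$$

**Definition 1.1.** A *rule* is a deterministic procedure that chooses each $e^k$, with $\|e^k\|\le\varepsilon_k$, as a function of $x^0,y^0,\dots,y^{k-1}$. It may depend on $R$, $N$ and the parameter sequences, but has no other access to $M$.

Theorem 2.1 gives a rule with $r_N=O(R/(cD_N))$ for all $\beta_k\in[c,1]$. Theorem 2.2 shows that no rule improves on the order $R/D_N$ when $\dim\mathcal H\ge2N+1$. For example, let $\lambda_k=1$ and $\dim\mathcal H=\infty$. Then prescribed tolerances decreasing to zero never permit the worst-case rate $O(1/N)$, but suitable ones permit any slower rate.

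We shall use the following notation. Put $w^k=x^k+e^k$ and $v^k=w^k-y^k=\lambda_ku^k$, and let
$$\sigma_k=\frac{\max\{\langle v^k,x^k-y^k\rangle,0\}}{\|v^k\|^2},\qquad t_k=\beta_k\sigma_k,\qquad d_k=\sigma_k\|v^k\|,$$
with $\sigma_k=0$ if $v^k=0$. Then $d_k=\operatorname{dist}(x^k,K_k)$ and $x^{k+1}=x^k-t_kv^k$. Since $x^k-y^k=v^k-e^k$,
$$-\langle v^k,e^k\rangle\le(\sigma_k-1)\|v^k\|^2,\qquad \big|d_k-\|v^k\|\big|\le\|e^k\|.\tag{1.4}$$
Expanding the square gives, for every $p\in\mathcal H$,
$$\|x^{k+1}-p\|^2=\|x^k-p\|^2-2t_k\langle v^k,y^k-p\rangle-\beta_k(2-\beta_k)d_k^2.\tag{1.5}$$
For $p\in S$ the inner product is nonnegative. Hence $\|x^k-p\|$ is nonincreasing if all $\beta_k\in[0,2]$, and
$$\sum_{k\ge0}d_k^2\le R^2/c\qquad\text{if all }\beta_k\in[c,1].\tag{1.6}$$

## 2. Algorithm and optimal convergence rate

We first construct the rule. By (1.6), the sum of the $d_k^2$ is bounded, so the aim is to make it grow quickly for as long as the residual is large. The rule alternates between two phases. In the first, either this sum grows or the iterate ends near a point with small residual. The second then finds such a point.

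The *length* of a set of consecutive iterations is the sum of their parameters $\lambda_k$. A *phase with budget $B$* always contains its first iteration, in which $e^k=0$. It ends just before the first later iteration that would make its length exceed $B$.

**Algorithm 2.1.** Perform (1.2), choosing the errors as follows.

*Step 0.* Begin a new *run* at the current iterate.

*Step 1 (extrapolation).* Let $B\ge0$ be the length of the current run so far. Perform a phase with budget $B$, using after its first iteration
$$e^k=y^{k-1}+x^k-2x^{k-1}.\tag{2.1}$$

*Step 2 (anchoring).* Let $T$ be the length of the phase just ended, and let $g$ be the current iterate. Perform a phase with budget $T$, using after its first iteration
$$e^k=\frac{\lambda_kg+\Lambda_{k-1}(y^{k-1}-\lambda_ku^{k-1})}{\Lambda_k}-x^k,\tag{2.2}$$
where $\Lambda_k$ is the length of this phase up to and including iteration $k$. Return to Step 1.

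*Safeguard.* If (2.1) or (2.2) proposes a vector of norm greater than $\varepsilon_k$, discard it and go to Step 0. Iteration $k$ then opens a new run, with $e^k=0$.

**Theorem 2.1.** *Let $\{\beta_k\}\subset[c,1]$ for some $c>0$, and let $\{\varepsilon_k\}$ be nonincreasing. Then Algorithm 2.1 satisfies $\|e^k\|\le\varepsilon_k$ for all $k$, and*
$$r_N\le\frac{C_0R}{c\,D_N}\qquad\text{for all }N\ge1,$$
*where $C_0$ is an absolute constant. If also $\inf\lambda_k>0$ and $\varepsilon_k\to0$, then $\{x^k\}$ converges weakly to a solution of (1.1).*

**Proof.** The safeguard ensures that $\|e^k\|\le\varepsilon_k$. The rest of the proof has five steps. We repeatedly use $0\le t_k\le\sigma_k$.

*Step 1. The extrapolation phase.* Consider the first $n\ge1$ iterations of such a phase, renumbered $0,\dots,n-1$. Let $T$ be their length and $Q=\sum_{k<n}d_k^2$. In this step, $e^n$ denotes the vector given by (2.1), whether or not it is used, and $w^n=x^n+e^n$. We show that
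$$\|e^n\|\le2\sqrt Q,\tag{2.3}$$
and that there are $p\in\mathcal H$ and $u\in M(p)$ with
$$\|x^n-p\|\le11\sqrt Q,\qquad T\|u\|\le6\sqrt Q.\tag{2.4}$$

Put $a_k=1+t_k$ and $b_k=1+2t_k$. By (2.1),
$$e^0=0,\qquad e^{k+1}=e^k-a_kv^k,\qquad w^{k+1}=w^k-b_kv^k.$$
From (1.4) and the inequality $ab\le(a+b)^2/4$,
$$\|e^{k+1}\|^2-\|e^k\|^2\le(1+t_k)(2\sigma_k+t_k-1)\|v^k\|^2\le(\sigma_k+t_k)^2\|v^k\|^2\le4d_k^2.$$
This proves (2.3).

For $0\le j\le n$, let $H_j=\sum_{i<j}a_i\langle v^i,y^i-w^j\rangle$. We have $\sum_{i\le j}a_iv^i=-e^{j+1}$, and (1.4) gives $-\langle e^{j+1},v^j\rangle\le(\sigma_j+t_j)\|v^j\|^2$. Therefore, using $\sigma_j-1\le\sigma_j^2/4$,
$$\begin{aligned}H_{j+1}-H_j&=-a_j\|v^j\|^2-b_j\langle e^{j+1},v^j\rangle\\&\le\big(\sigma_j-1+2t_j(\sigma_j+t_j)\big)\|v^j\|^2\le\tfrac{17}4d_j^2.\end{aligned}$$
So $H_j\le\frac{17}4Q$ for all $j\le n$. For $j<n$, the affine function $z\mapsto\sum_{i\le j}a_i\langle v^i,y^i-z\rangle$ equals $H_j-a_j\|v^j\|^2$ at $w^j$ and $H_{j+1}$ at $w^{j+1}$. Since $b_j\ge1$, the point $y^j$ lies between $w^j$ and $w^{j+1}$. Hence
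$$\sum_{i<j}a_i\langle v^i,y^i-y^j\rangle\le\tfrac{17}4Q\qquad(j<n).\tag{2.5}$$

Next, $\|w^{i+1}-y^i\|^2=4t_i^2\|v^i\|^2\le4d_i^2$. For $i<j<n$, monotonicity gives
$$\begin{aligned}\|w^{j+1}-y^i\|^2-\|w^j-y^i\|^2&=(4t_j^2-1)\|v^j\|^2+2b_j\lambda_j\langle u^j,y^i-y^j\rangle\\&\le4d_j^2+2b_j\lambda_j\langle u^i,y^i-y^j\rangle.\end{aligned}$$
Summing over $j$,
$$\|w^n-y^i\|^2\le4Q+2\sum_{i<j<n}b_j\lambda_j\langle u^i,y^i-y^j\rangle.$$
Let $A=\sum_{i<n}a_i\lambda_i\ge T$ and $\bar y=A^{-1}\sum_{i<n}a_i\lambda_iy^i$. Multiply the last inequality by $a_i\lambda_i$ and sum over $i$. By (2.5) and $b_j\le2a_j$,
$$\sum_{i<n}a_i\lambda_i\|w^n-y^i\|^2\le4QA+\tfrac{17}2Q\sum_{j<n}b_j\lambda_j\le21QA.$$
By convexity, $\|w^n-\bar y\|\le5\sqrt Q$.

Now take $p=(I+AM)^{-1}(\bar y-e^n)$ and $u=(\bar y-e^n-p)/A\in M(p)$. By monotonicity,
$$\langle\bar y-e^n-p,\bar y-p\rangle=\sum_{i<n}a_i\lambda_i\langle u,y^i-p\rangle\le\sum_{i<n}a_i\langle v^i,y^i-p\rangle=H_n-\langle e^n,w^n-p\rangle.$$
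Thus
$$\|\bar y-p\|^2\le H_n+\langle e^n,\bar y-w^n\rangle\le\big(\tfrac{17}4+10\big)Q\le16Q.$$
It follows that $A\|u\|\le(4+2)\sqrt Q$ and $\|x^n-p\|\le(2+5+4)\sqrt Q$, which proves (2.4).

*Step 2. The anchoring phase.* Let $T,Q,p,u$ be as in Step 1 for a completed extrapolation phase, so that $\|g-p\|\le11\sqrt Q$. Consider iterations of the following anchoring phase, renumbered $0,\dots,n-1$, with $\Lambda_{n-1}\le T$. We show, without using the safeguard, that
$$\Lambda_k\|u^k\|\le46\sqrt Q,\qquad\|e^k\|\le138\sqrt Q\qquad(k<n).\tag{2.6}$$

Put $m^k=\Lambda_ku^k$, $\Lambda_{-1}=0$ and $m^{-1}=0$. From $w^0=g$ and (2.2),
$$\Lambda_ky^k-\Lambda_{k-1}y^{k-1}=\lambda_k(g-m^k-m^{k-1})\qquad(k\ge0).\tag{2.7}$$
For $k\ge1$ this can be written in the two forms
$$\begin{aligned}\Lambda_{k-1}(y^k-y^{k-1})&=\lambda_k(g-y^k-m^k-m^{k-1}),\\ \Lambda_k(y^k-y^{k-1})&=\lambda_k(g-y^{k-1}-m^k-m^{k-1}).\end{aligned}$$
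Take the inner product of the first with $m^k$ and of the second with $m^{k-1}$, and subtract. With $\Phi_k=\langle m^k,g-y^k-m^k\rangle$, we obtain
$$\lambda_k(\Phi_k-\Phi_{k-1})=\Lambda_k\Lambda_{k-1}\langle u^k-u^{k-1},y^k-y^{k-1}\rangle\ge0.$$
Since $\Phi_0=0$,
$$\|m^k\|^2\le\langle m^k,g-y^k\rangle.\tag{2.8}$$

Let $Y=\max_{k<n}\|y^k-p\|$. By monotonicity, $\langle m^k,p-y^k\rangle\le T\|u\|Y$. So (2.8) gives
$$\big\|m^k-\tfrac12(g-p)\big\|^2\le\tfrac14\|g-p\|^2+T\|u\|Y,$$
and this also holds for $k=-1$. Summing (2.7) shows that $y^k-p$ is a convex combination of the vectors $g-p-m^i-m^{i-1}$, $0\le i\le k$. Consequently $Y^2\le\|g-p\|^2+4T\|u\|Y$, and
$$Y\le\|g-p\|+4T\|u\|\le35\sqrt Q.$$
Hence $\|y^k-g\|\le46\sqrt Q$, and (2.8) yields the first part of (2.6). Since $w^k=y^k+(\lambda_k/\Lambda_k)m^k$, (2.8) also yields $\|w^k-g\|\le\|y^k-g\|\le46\sqrt Q$.

It remains to bound the movement of $x^k$. Put $\pi_i=t_i\lambda_i$ and $\Pi=\sum_{i<k}\pi_i$. If $\Pi=0$, then $x^k=g$. Otherwise let $\tilde y=\Pi^{-1}\sum_{i<k}\pi_iy^i$. Then
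$$\sum_{i<k}t_i\langle v^i,y^i-\tilde y\rangle=\frac1{2\Pi}\sum_{i,j<k}\pi_i\pi_j\langle u^i-u^j,y^i-y^j\rangle\ge0.$$
Summing (1.5) at the point $\tilde y$ gives $\|x^k-\tilde y\|\le\|g-\tilde y\|\le46\sqrt Q$. So $\|x^k-g\|\le92\sqrt Q$ in both cases, and $\|e^k\|=\|w^k-x^k\|\le138\sqrt Q$.

*Step 3. One run.* Consider a nonempty finite initial segment of a run. Let $\Theta$ be its length, $r$ its smallest value of $\|u^k\|$, and $Q$ its sum of $d_k^2$. We show that
$$r\Theta\le828\sqrt Q,\tag{2.9}$$
and that the error proposed for the next iteration has norm at most $138\sqrt Q$.

The second assertion follows from (2.3), or from (2.6) applied as if the proposed iteration were carried out.

For (2.9), let $\ell$ be the largest $\lambda_k$ among the iterations of the segment that open a phase. At such an iteration $e^k=0$ and $d_k=\lambda_k\|u^k\|$, so $r\ell\le\sqrt Q$.

Call an extrapolation phase together with the next anchoring phase a *cycle*. If a cycle begins when the run has length $B$, then each of its phases has length at most $\max\{B,\ell\}$ within the segment. In particular, if the segment meets only one cycle, then $\Theta\le2\ell$ and (2.9) holds.

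Otherwise, let $B$ be the length of the run at the beginning of the last cycle but one. Then $\Theta\le9\max\{B,\ell\}$. If $B\le4\ell$, we get $r\Theta\le36\sqrt Q$. Suppose that $B>4\ell$, and let $T$ and $\Lambda$ be the lengths of the two phases of that cycle. Each is followed by an iteration of the segment that opens a phase, so
$$T>B-\ell>\ell,\qquad B/2<T-\ell<\Lambda\le\max\{T,\ell\}=T.$$
By (2.6), $r\Theta\le9rB\le18r\Lambda\le828\sqrt Q$.

*Step 4. The rate.* Split the iterations $0,\dots,N-1$ into runs beginning at $0=k_1<\dots<k_q$, the last one being truncated. Let $\Theta_i$ and $Q_i$ be their lengths and their sums of $d_k^2$. By (1.6), $\sum_iQ_i\le R^2/c$. By (2.9),
$$r_N\Big(\sum_{k<N}\lambda_k^2\Big)^{1/2}\le\Big(\sum_ir_N^2\Theta_i^2\Big)^{1/2}\le\frac{828R}{\sqrt c}.$$
Put $\Delta_i=\delta_{k_i}$ for $i\le q$, and $\Delta_{q+1}=0$. For $i<q$, run $i$ was stopped by the safeguard. So Step 3 gives $R\Delta_{i+1}\le138\sqrt{Q_i}$, and this is trivial for $i=q$. Since $\{\delta_k\}$ is nonincreasing and bounded by $1$,
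$$r_N\sum_{k<N}\lambda_k\delta_k\le828\sum_i\sqrt{Q_i}\,\big((\Delta_i-\Delta_{i+1})+\Delta_{i+1}\big)\le828\Big(\frac R{\sqrt c}+\frac{138R}c\Big).$$
Adding the two estimates proves the rate with $C_0=828\cdot140$.

*Step 5. Weak convergence.* This is an instance of [16, Theorem 2.3], and we recall the argument. By (1.6) and (1.4), $v^k\to0$. Hence $u^k\to0$ and $x^k-y^k\to0$. By maximal monotonicity, every weak sequential cluster point of $\{x^k\}$ lies in $S$. Since $\|x^k-p\|$ is nonincreasing for every $p\in S$, the sequence converges weakly to a point of $S$ [2, Theorem 5.5]. $\square$

**Remark 2.1.** For constant $\lambda_k$, (2.2) makes $\{w^k\}$ the Halpern iteration of the reflected resolvent, and (2.8) is the estimate behind [8,9]. See [7] for anchoring with variable steps. The passage from the average $\bar y$ to the pair $(p,u)$ adapts a standard argument for enlargements of monotone operators [4]. The new ingredient is the choice (2.1) and its estimate (2.4), in which the projection distances $d_k$ take the place of $R$.

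We now turn to the lower bound. It holds even if the relaxation parameters are chosen adaptively.

**Theorem 2.2.** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge1$, $R>0$ and $\dim\mathcal H\ge2N+1$, and let $\{\varepsilon_k\}$ be nonincreasing. Consider any $x^0\in\mathcal H$ and any rule, which may also choose $\beta_k\in[0,2]$ deterministically after seeing $y^k$. Then there is a maximal monotone operator $M$ with $\operatorname{dist}(x^0,S)\le R$ for which (1.2) satisfies*
$$r_N\ge\frac{c_0R}{D_N}.$$

**Proof.** We model $M$ on a multiple of differentiation in $L^2(\mathbb R)$, so that the iterates behave like a wave moving to the right. Errors can erode the wave only in proportion to the distance it travels, and the resolvent evaluations limit that distance.

Let $f(\xi)=\sqrt2\,e^{\xi}$ for $\xi<0$ and $f(\xi)=0$ for $\xi>0$. Then $\|f\|=1$ and $\int f=\sqrt2$. Fix, once and for all, a function $\psi\in C_c^\infty(-1,0)$ with $\langle f,\psi\rangle=1$, and a number $L\ge1$ bounding the $L^2$ norms of $\psi,\psi',\psi'',\psi'''$. Put $\phi=-\psi'$, so that $\langle f,\phi\rangle=1$. Write $\phi_s=\phi(\cdot-s)$ and $\psi_s=\psi(\cdot-s)$. Define
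$$\eta=(8L)^{-4},\qquad h=\eta^2/D_N,\qquad\mu_k=h\lambda_k,\qquad\theta_k=\sum_{j<k}\mu_j.$$
By (1.3),
$$\sum_{k<N}\mu_k^2\le\eta^4,\qquad\sum_{k<N}\mu_k\delta_k\le\eta^2.\tag{2.10}$$
The proof has four steps.

*Step 1. The model.* Let $G_k=(I+\mu_k\,d/d\xi)^{-1}$ on $L^2(\mathbb R)$. This is convolution with $\kappa_k(\xi)=\mu_k^{-1}e^{-\xi/\mu_k}\mathbf 1_{\xi>0}$. The operator $U_k=2G_k-I$ has Fourier multiplier
$$\frac{1-i\mu_k\zeta}{1+i\mu_k\zeta}=e^{-2i\arctan(\mu_k\zeta)}.$$
The $U_k$ are therefore commuting unitary operators. They map $L^2(0,\infty)$ into itself, and they preserve integrability and the integral.

Put $Z_0=L^2(-\infty,0)$, $W_k=U_0\cdots U_{k-1}$ with $W_0=I$, and $Z_k=W_kZ_0$. The convolution formula shows that $U_kZ_0\subset Z_0\oplus\mathbb R\kappa_k$. Equality holds because $U_k^{-1}=U_k^*$ maps $Z_0$ into itself and $U_k^{-1}\kappa_k=\kappa_k(-\,\cdot)\in Z_0$. Applying $W_k$, we obtain the orthogonal sum
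$$Z_{k+1}=Z_k\oplus\mathbb Rg_k,\qquad g_k=\sqrt{2\mu_k}\,W_k\kappa_k.$$
Thus the $g_k$ are orthonormal, vanish on $(-\infty,0)$, and satisfy $\int g_k=\sqrt{2\mu_k}$. (They form the classical Takenaka–Malmquist system.) Let
$$E_k=\operatorname{span}\{f,g_0,\dots,g_{k-1}\},\qquad V_k=\Big\{x\in E_k:\int x=0\Big\}.$$
The spaces $V_k$ are nested and $\dim V_k=k$.

The space $E_k$ consists of the elements of $Z_k$ that are multiples of $f$ on $(-\infty,0)$. The operator $G_k=(I+U_k)/2$ preserves the latter property and maps $Z_k$ into $Z_{k+1}$. Hence
$$G_k(f+V_k)\subset f+V_{k+1}.\tag{2.11}$$
Each $x\in f+V_k$ has the form $x=\alpha f+x_+$, where $x_+\in\operatorname{span}\{g_0,\dots,g_{k-1}\}$ is the restriction of $x$ to $(0,\infty)$. Since $\int x_+=\sqrt2(1-\alpha)$, the Cauchy–Schwarz inequality gives
$$|1-\alpha|\le\sqrt{\theta_k}\,\|x_+\|.\tag{2.12}$$

Finally, $2|a-\arctan a|\le a^2$ for real $a$. Comparing Fourier multipliers and using (2.10), we get $\|W_k^{-1}\phi_s-\phi_{s-2\theta_k}\|\le L\eta^4$ for $k\le N$. If $s\ge1+2\theta_k$, then $\phi_{s-2\theta_k}$ is orthogonal to $Z_0$. Therefore
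$$|\langle x,\phi_s\rangle|\le L\eta^4\|x\|\qquad(x\in Z_k,\ s\ge1+2\theta_k).\tag{2.13}$$

*Step 2. Construction of $M$.* We use the adaptive rotation argument of Nemirovsky [11]. Choose an orthonormal basis $q_0,\dots,q_N$ of $E_N$ such that $q_0,\dots,q_{k-1}$ span $V_k$ for each $k\le N$. We build a linear isometry $\Gamma:E_N\to\mathcal H$ while running the rule.

Suppose that $k<N$, that $\Gamma q_0,\dots,\Gamma q_{k-1}$ are defined, and that the rule has produced $w^k$. Set
$$\hat w^k=f+R^{-1}\sum_{j<k}\langle w^k-x^0,\Gamma q_j\rangle q_j,\qquad\hat y^k=G_k\hat w^k.$$
Choose a unit vector $\Gamma q_k$ orthogonal to all earlier $\Gamma q_j$ and to $w^0-x^0,\dots,w^k-x^0$. By (2.11), $\hat w^k-\hat y^k=\mu_k(\hat y^k)'\in V_{k+1}$, so we may return the answer
$$y^k=w^k-R\,\Gamma(\hat w^k-\hat y^k).$$
After $N$ answers, choose a unit vector $\Gamma q_N$ orthogonal to all $\Gamma q_j$ and all $w^j-x^0$ with $j<N$. Each choice involves at most $2N$ orthogonality conditions, so it is possible.

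Put $z=x^0-R\,\Gamma f$. By construction,
$$\Gamma^*(w^k-z)=R\hat w^k,\qquad\Gamma^*(y^k-z)=R\hat y^k,\qquad u^k=Rh\,\Gamma\big((\hat y^k)'\big).$$
Since $\langle y',y\rangle=0$ for $y\in H^1(\mathbb R)$, the pairs $(y^k,u^k)$, $k<N$, together with $(z,0)$, form a monotone set. Let $M$ be a maximal monotone extension of it. Then $z\in S$, $\|x^0-z\|=R$ and $y^k=J_kw^k$. So the sequence just constructed is the one that the rule generates on $M$.

Let $\hat x^k=R^{-1}\Gamma^*(x^k-z)$ and $\tau_k=t_k\mu_k\ge0$. Then
$$\hat x^0=f,\qquad\hat x^{k+1}=\hat x^k-\tau_k(\hat y^k)',\qquad\hat x^k\in f+V_k.$$
By (1.4), (1.5) and $\beta_k\le2$,
$$\|\hat x^k\|\le1,\qquad\|\hat w^k-\hat x^k\|\le\frac{\varepsilon_k}R,\qquad\tau_k\|(\hat y^k)'\|\le2\mu_k\|(\hat y^k)'\|+\frac{2\varepsilon_k}R.\tag{2.14}$$
We shall prove that
$$\|(\hat y^k)'\|\ge\frac1{4L}\qquad(k<N).\tag{2.15}$$
As $\|u^k\|=Rh\|(\hat y^k)'\|$, this gives the theorem with $c_0=\eta^2/(4L)$.

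*Step 3. The early iterations.* Let $n$ be the largest integer in $[0,N]$ with $\theta_n\le\eta$. Take $k<n$ and write $y=\hat y^k=\alpha f+y_+$. On $(-\infty,0)$ we have $y'=\alpha f$, so $|\alpha|\le\|y'\|$. Since $W_{k+1}^{-1}y$ vanishes on $(0,\infty)$,
$$\|y_+\|\le\|y-W_{k+1}^{-1}y\|\le\sum_{j\le k}\|y-U_jy\|\le2\theta_{k+1}\|y'\|.$$
By (2.12), $1\le|\alpha|+\sqrt\eta\,\|y_+\|\le(1+2\eta^{3/2})\|y'\|$. This proves (2.15) for $k<n$, whatever the size of the errors.

*Step 4. The remaining iterations.* Suppose that $n<N$, so that $\theta_{n+1}>\eta$. Since $\{\delta_k\}$ is nonincreasing, (2.10) gives $\delta_n\theta_{n+1}\le\eta^2$. Hence, for $n\le j<N$,
$$\varepsilon_j/R=\delta_j\le\eta,\qquad\omega_j:=\delta_j+2\mu_j\le3\eta,\qquad\|\hat y^j\|\le\|\hat w^j\|\le2.$$
Write $\hat x^j-\hat y^j=(\hat x^j-\hat w^j)+\mu_j(\hat y^j)'$ and integrate by parts. For every $s$ this gives
$$|\langle\hat x^j-\hat y^j,\chi\rangle|\le L\omega_j\qquad\text{for }\chi=\phi_s\text{ and }\chi=\phi_s'.\tag{2.16}$$

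Put $s_j=\sum_{i=n}^{j-1}\tau_i$ and $\gamma_j=\langle\hat x^j,\phi_{s_j}\rangle$. We show by induction that $\gamma_j\ge1/2$ for $n\le j\le N$. By (2.12) and $\|\hat x^n\|\le1$,
$$\|\hat x^n-f\|^2\le2\big(1-\langle\hat x^n,f\rangle\big)\le2\sqrt\eta.$$
Thus $\gamma_n\ge1-\sqrt2L\eta^{1/4}\ge3/4$.

Assume that $\gamma_j\ge1/2$ for $n\le j\le k$, where $k<N$. For these $j$, (2.16) gives
$$L\|(\hat y^j)'\|\ge\langle(\hat y^j)',\psi_{s_j}\rangle=\langle\hat y^j,\phi_{s_j}\rangle\ge\tfrac12-3L\eta\ge\tfrac14.\tag{2.17}$$
Then (2.14) yields
$$\tau_j\le2\mu_j+8L\delta_j\le8L\omega_j\le\tfrac12.\tag{2.18}$$
Integration by parts shows that
$$\gamma_{j+1}=\langle\hat x^j,\phi_{s_{j+1}}+\tau_j\phi'_{s_{j+1}}\rangle-\tau_j\langle\hat x^j-\hat y^j,\phi'_{s_{j+1}}\rangle.$$
By Taylor's formula, $\|\phi_{s_j}-\phi_{s_{j+1}}-\tau_j\phi'_{s_{j+1}}\|\le L\tau_j^2/2$. Together with (2.16) and (2.18), this gives
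$$\gamma_{j+1}\ge\gamma_j-5L^2\tau_j\omega_j.\tag{2.19}$$

Since $\gamma_j\ge1/2$ and $\hat x^j\in Z_j$, (2.13) forces $s_j<1+2\theta_j$. Using (2.18) and $2\theta_n\le1/2$, we deduce that
$$\sum_{i=n}^j(\tau_i-2\mu_i)\le2\qquad(n\le j\le k).$$
The $\delta_j$ are nonnegative and nonincreasing, so summation by parts and (2.10) give
$$\sum_{j=n}^k\tau_j\delta_j\le2\delta_n+2\sum_{j=n}^k\mu_j\delta_j\le4\eta.$$
Also, by (2.18) and (2.10),
$$2\sum_{j=n}^k\tau_j\mu_j\le16L(\eta^2+2\eta^4)\le\eta.$$
Therefore $\sum_{j=n}^k\tau_j\omega_j\le5\eta$, and (2.19) gives $\gamma_{k+1}\ge3/4-25L^2\eta\ge1/2$.

The induction is complete. So (2.17) holds for all $n\le j<N$, and (2.15) follows. $\square$

To combine the two theorems, let $\dim\mathcal H=\infty$. Fix $x^0$, $R$, $\{\lambda_k\}$, a sequence $\{\beta_k\}\subset[c,1]$ and nonincreasing tolerances $\{\varepsilon_k\}$. Let $\mathcal R_N$ be the infimum over all rules of the supremum of $r_N$ over all maximal monotone $M$ with $\operatorname{dist}(x^0,S)\le R$.

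**Corollary 2.3.** *In this setting,*
$$\frac{c_0R}{D_N}\le\mathcal R_N\le\frac{C_0R}{c\,D_N}\qquad(N\ge1).$$
*In particular, $\mathcal R_N\to0$ if and only if $\sum\lambda_k^2=\infty$ or $\sum\lambda_k\varepsilon_k=\infty$. If $\lambda_k=1$ for all $k$, then:*

(i) *for $\varepsilon_k=R(k+1)^{-a}$ with $a\ge0$, $\mathcal R_N$ has exact order $R\,N^{-\max\{1/2,\,1-a\}}$;*

(ii) *$\mathcal R_N=o(N^{-1/2})$ if and only if $N^{-1/2}\sum_{k<N}\varepsilon_k\to\infty$, which fails for square summable tolerances;*

(iii) *if $\varepsilon_k\to0$, then $N\mathcal R_N\to\infty$;*

(iv) *for every positive sequence $\nu_N\to\infty$, there are nonincreasing tolerances $\varepsilon_k\to0$ with $\mathcal R_N=O(\nu_N/N)$.*

**Proof.** The two-sided estimate follows from Theorems 2.1 and 2.2. Since $\varepsilon_k/\max\{R,\varepsilon_0\}\le\delta_k\le\varepsilon_k/R$, the convergence criterion and (i)–(iii) follow from (1.3), with the Cauchy–Schwarz inequality for the last part of (ii). For (iv), take $\varepsilon_k=R\min\{1,\sup_{j>k}1/\nu_j\}$. Then $D_N\ge N\min\{1,1/\nu_N\}$. $\square$

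**Remark 2.2.** Corollary 2.3 covers every choice of $\{\lambda_k\}$ and $\{\beta_k\}$ allowed in [16, Theorem 2.3]. For instance, with $\lambda_k=\beta_k=1$, suitable errors bounded by $R(k+1)^{-1/4}$ give $r_N=O(RN^{-3/4})$, whereas zero errors give the worst-case order $RN^{-1/2}$. The results concern the smallest residual and the case $\rho_k=0$ of Zhang's algorithm. The operator in Theorem 2.2 depends on $N$ and on the rule, and randomized rules are not covered. We have not tried to optimize the constants.

## References

[1] M.M. Alves, R.T. Marcavillaca, On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects, arXiv:1812.02138.

[2] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, second ed., Springer, 2017.

[3] H. Brézis, P.-L. Lions, Produits infinis de résolvantes, Israel J. Math. 29 (1978) 329–345.

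[4] R.S. Burachik, C.A. Sagastizábal, B.F. Svaiter, ε-Enlargements of maximal monotone operators: theory and applications, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, pp. 25–43.

[5] G. Gu, J. Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, SIAM J. Optim. 30 (2020) 1905–1921.

[6] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[7] R. Jiang, T. Yoon, Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems, arXiv:2609.30212.

[8] D. Kim, Accelerated proximal point method for maximally monotone operators, Math. Program. 190 (2021) 57–87.

[9] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021) 405–418.

[10] R.D.C. Monteiro, B.F. Svaiter, On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, SIAM J. Optim. 20 (2010) 2755–2787.

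[11] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

[12] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, in: Proceedings of the 39th International Conference on Machine Learning, PMLR 162, 2022.

[13] R.T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976) 877–898.

[14] H. Sadeghi, S. Banert, P. Giselsson, Incorporating history and deviations in forward–backward splitting, arXiv:2208.05498.

[15] M.V. Solodov, B.F. Svaiter, A hybrid projection-proximal point algorithm, J. Convex Anal. 6 (1999) 59–70.

[16] Q.-B. Zhang, A modified proximal point algorithm with errors for approximating solution of the general variational inclusion, Oper. Res. Lett. 40 (2012) 564–567.
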